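# Uniqueness and non-uniqueness of weak Markov-switching AR(p) representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak Markov-switching autoregression is driven by a noise that is independent of the hidden chain and uncorrelated, but otherwise arbitrary. We ask whether the law of the observed process then determines the parameter. We show that, for a process generated with i.i.d. noise, the answer depends on the support of that noise. If the noise is unbounded, almost every parameter with $K\ge2$ regimes is the only weak representation with at most $K$ regimes. For a class of bounded noises, we determine all the weak representations in an open set of parameters: the law reveals the autocovariances, the autoregressive coefficients of the dominant regime, and nothing else. Consequently, no estimator is consistent on this set when $K>p$, and even an i.i.d. sequence can be a weak Markov-switching autoregression with three distinct regimes. The alternative noises are bounded and exponentially mixing, and they reproduce the law of the whole process exactly.

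*Keywords:* weak AR models, Markov-switching models, identifiability, deconvolution, transfer operators.

## 1. Introduction

Let $(\Delta_t)_{t\in\mathbb Z}$ be a hidden stationary Markov chain on $\mathcal S=\{1,\dots,K\}$, with transition matrix $P=(p_{rs})$ and invariant law $\pi$. We study the equation
$$X_t=\sum_{i=1}^p a_i(\Delta_t)X_{t-i}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z, \tag{1.1}$$
where the noise $\eta$ is independent of the chain. Following Boubacar Maïnassara, Bra and Rabehasaina (2026a, 2026b), we call (1.1) a *strong* ARHMC$(p)$ model when $\eta$ is i.i.d., and a *weak* one when $\eta$ is only a stationary white noise. These authors estimate the weak model by matching autocovariances, under a rank condition. Their purpose, as in Francq and Zakoïan (1998) for ARMA models, is to cover weak representations of nonlinear processes.

A minimal causal invertible weak ARMA representation is unique, because its noise is the linear innovation of the process. In (1.1) the noise cannot be computed from the observations, and its law is an infinite-dimensional unknown. Can one process have two different weak ARHMC representations? The question already arises for a strong ARHMC process, which might solve (1.1) again with another parameter and a dependent noise. If so, the parameter of the weak model is not determined by the data.

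Earlier work does not seem to address this question. The second-order structure of (1.1) was described by Francq and Zakoïan (2001), Zhang and Stine (2001) and Cavicchioli (2014), but equal autocovariances are far from equal laws. Identifiability from the law is part of the likelihood theory of Francq and Roussignol (1998), Krishnamurthy and Rydén (1998) and Douc et al. (2004). It has recently been extended to nonlinear dynamics by Balsells-Rodas et al. (2026) and Hulsman et al. (2026). In these works the true and the competing models both have conditional laws in a prescribed family. Gassiat et al. (2020, 2022) allow a noise with unknown law in additive models, but require it to have independent components. None of these results applies when the competing noise is an arbitrary white noise.

We give two answers.

* With unbounded i.i.d. noise, Gaussian for instance, the weak representation is generically unique, for all $p\ge1$ and $K\ge2$ (Theorem 1).
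* With bounded i.i.d. noise, uniqueness can fail on an open set of parameters. Theorem 2 gives a necessary and sufficient condition for a parameter in this set to be a representation. Corollary 1 draws the consequences for estimation and testing.

The proof of Theorem 1 conditions on a large value of the process, an idea familiar from the tail process of Basrak and Segers (2009), although no regular variation is needed. For Theorem 2 we invert the operator that sends the law of the noise to the law of the observations. We use a weighted form of the inversion formula for words of Fröberg (1975) and Carlitz et al. (1976); see Gessel (2022) for related formulas. The inverse is an alternating series, and the main task is to show that it yields a positive measure in infinite time. For this we use invariant cones, in the manner of Liverani (1995).

Section 2 fixes the notation. Sections 3 and 4 treat unbounded and bounded noise. Section 5 concludes, and Section 6 contains the proofs.

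## 2. Parametrization and assumptions

Put $a(s)=(a_1(s),\dots,a_p(s))$, $\underline X_t=(X_t,\dots,X_{t-p+1})'$ and $\iota=(1,0,\dots,0)'$. Let $A(s)$ be the companion matrix with first row $a(s)$, so that
$$\underline X_t=A(\Delta_t)\underline X_{t-1}+f(\Delta_t)\eta_t\,\iota .$$
The order $p$ is fixed throughout. The parameter space $\Theta_K$ consists of the $\theta=(a,P,f)$ such that all $p_{rs}>0$, all $f(s)\neq0$, and the block matrix $\big(p_{rs}A(s)\otimes A(s)\big)_{s,r}$ has spectral radius less than $1$. It is an open subset of $\mathbb R^{K^2+Kp}$. We use the following assumptions.

**(A1)** The noise is strictly stationary and ergodic, with $\mathbb E\eta_t=0$ and $\mathbb E\eta_t\eta_u=\mathbf 1_{t=u}$.

**(A2)** The noise and the chain are independent.

For $\theta\in\Theta_K$ the top Lyapunov exponent is negative. Hence (1.1) has a unique strictly stationary solution, and $X_t$ is a function of $(\Delta_u,\eta_u)_{u\le t}$ (Brandt, 1986).

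**Definition.** A parameter $\tilde\theta\in\Theta_{\tilde K}$ is a *weak representation* of a process $X$ if, for some noise satisfying (A1)–(A2), the stationary solution with parameter $\tilde\theta$ has the same law as $X$. We write $\tilde\theta\simeq\theta$ if $\tilde K=K$ and, after relabelling the regimes, $\tilde a=a$, $\tilde P=P$ and $|\tilde f|=|f|$.

Objects attached to $\tilde\theta$ always carry a tilde.

The noise remains white conditionally on the chain. Therefore the matrices $\Gamma_k(s)=\mathbb E(\underline X_k\underline X_0'\mathbf 1_{\Delta_k=s})$ satisfy
$$\Gamma_0(s)=\sum_r p_{rs}A(s)\Gamma_0(r)A(s)'+\pi_sf(s)^2\iota\iota',\qquad \Gamma_k(s)=\sum_rp_{rs}A(s)\Gamma_{k-1}(r)\quad(k\ge1). \tag{2.1}$$
This is Theorem 1 of Boubacar Maïnassara et al. (2026b) in recursive form. The autocovariance $\gamma_\theta(k)=\sum_s\iota'\Gamma_k(s)\iota$ thus depends on $\theta$ only. It is rational in $\theta$ and linear in $f^2$.

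## 3. The case of unbounded noise

We need three conditions on the true parameter.

**(G1)** The numbers $|a_p(1)|,\dots,|a_p(K)|$ are nonzero and distinct. If $p\ge2$, the vectors $a(s)-a(r)$, $r<s$, are pairwise non-parallel.

**(G2)** Among the $2p$ eigenvalues of $A(1)$ and $A(2)$, counted with multiplicity, no quotient of two is a root of unity.

**(G3)** The Hankel matrix $(\gamma_\theta(i+j))_{1\le i,j\le Kp}$ is invertible.

**Theorem 1.** *Let $K\ge2$. Conditions (G1)–(G3) hold for Lebesgue-almost every $\theta\in\Theta_K$. Suppose that they hold, and that $X$ is the solution of (1.1) for an i.i.d. noise with unbounded support satisfying (A1)–(A2). Let $\tilde\theta\in\Theta_{\tilde K}$ be a weak representation of $X$ such that either*

1. *$\tilde K\le K$, or*
2. *the vectors $\tilde a(r)$ are distinct and all $\tilde a_p(r)\ne0$.*

*Then $\tilde\theta\simeq\theta$.*

See Section 6.1 for the proof. The true noise need not have a density, and the competing noise need not be mixing.

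## 4. The case of bounded noise

### 4.1. The set of representations

We consider models in which regime 1 is the most volatile, and the other regimes are rare and short. Put $\phi(z)=1-\sum_ia_i(1)z^i$ and define $c_k(s)$ by
$$c_0(s)=\frac{f(s)}{f(1)},\qquad \sum_{k\ge1}c_k(s)z^k=\frac{1}{\phi(z)}\sum_{i=1}^p\{a_i(s)-a_i(1)\}z^i .$$
For $\kappa\in(1/2,1)$ and $\delta>0$, let $\mathcal U_K(\kappa,\delta)$ be the set of $\theta\in\Theta_K$ satisfying the following conditions.

**(B1)** The polynomial $\phi$ has no zero in $|z|\le1/\kappa$.

**(B2)** For $s\ge2$, we have $|c_0(s)|>1-\kappa$ and $\sum_{k\ge0}|c_k(s)|\kappa^{-k}<\kappa$.

**(B3)** For all $r$, we have $p_{r1}>1-\delta$.

This set is open. It is non-empty, as one sees by taking $a\equiv0$ and $f=(1,\frac12,\dots,\frac12)$. When $p=1$, conditions (B1)–(B2) hold for some $\kappa$ exactly when $|a(1)|<1$ and
$$\frac{|f(s)|}{|f(1)|}+\frac{|a(s)-a(1)|}{1-|a(1)|}<1\qquad(s\ge2).$$

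Let $h$ be a Lipschitz probability density on $\mathbb R$ with mean $0$ and variance $1$, such that $\{h>0\}=(-b,b)$ for some finite $b$. The standardized triangular density is an example.

**Theorem 2.** *There is $\delta=\delta(h,\kappa,p)>0$ such that the following holds, with $\mathcal U_K=\mathcal U_K(\kappa,\delta)$. Let $K\ge1$ and $\tilde K\ge2$. Let $X$ be the strong ARHMC$(p)$ process with parameter $\theta\in\mathcal U_K$ and noise density $h$. Then $\tilde\theta\in\mathcal U_{\tilde K}$ is a weak representation of $X$ if and only if*
$$\tilde a(1)=a(1)\qquad\text{and}\qquad\gamma_{\tilde\theta}=\gamma_\theta . \tag{4.1}$$
*In that case its noise can be chosen bounded and exponentially $\psi$-mixing.*

The proof occupies Sections 6.2 and 6.3. Since $\psi$-mixing coefficients dominate strong mixing coefficients, both representations satisfy all of the standing assumptions $(\mathbf A_1)$–$(\mathbf A_6)$ of Boubacar Maïnassara et al. (2026b).

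### 4.2. Consequences for inference

**Corollary 1.** *Let $X$ be as in Theorem 2.*

*(a) If $K>p$, then for every $\theta$ in a dense open subset of $\mathcal U_K$, the weak representations of $X$ contain a submanifold of $\mathcal U_K$ through $\theta$, of dimension at least $K(K-p)-1\ge1$.*

*(b) For every $p$, every $K\ge2$ and every $\theta\in\mathcal U_K$, the process $X$ has a continuum of weak representations with $K+1$ regimes.*

*(c) If $K=1$, then $X$ has a continuum of weak representations with three regimes whose autoregressive coefficients are distinct.*

This is proved in Section 6.4.

By (a), when $K>p$ no estimator is consistent for the weak model on any non-empty open subset of $\mathcal U_K$. This remains so when $K$ and $p$ are known and the noise is known to be bounded and exponentially mixing. By (b), the number of regimes is not identified. Part (c) applies to an i.i.d. sequence with density $h$. Thus every test of the absence of switching has weak ARHMC alternatives at which its power is at most its level, for every sample size.

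**Remark 1.** Part (a) does not contradict the consistency theorems of Boubacar Maïnassara et al. (2026a, 2026b). The count in Section 6.4 shows that their rank condition fails when $K>p$. The corollary says that higher moments, likelihoods or any other use of the data cannot repair this.

**Remark 2.** For almost every $\theta\in\mathcal U_K$, the parameters constructed in (b) satisfy condition 2 of Theorem 1. They are therefore representations when the noise has density $h$, but not when it is Gaussian, although the autocovariances are the same.

### 4.3. An example

Let $K=2$ and $p=1$. By (2.1), $\gamma_\theta$ is determined by $\gamma_\theta(0)$, $\gamma_\theta(1)$ and the two numbers
$$a(1)p_{11}+a(2)p_{22},\qquad a(1)a(2)(p_{11}+p_{22}-1). \tag{4.2}$$
Take $\theta\in\mathcal U_2$ with $a(1)a(2)\{a(1)-a(2)\}(p_{11}+p_{22}-1)\neq0$. Keep $a(1)$, and replace $a(2)$ by any sufficiently close value. Matching (4.2) is a nonsingular linear system for $(\tilde p_{11},\tilde p_{22})$. Matching $\gamma_\theta(0)$ and $\gamma_\theta(1)$ is then a nonsingular linear system for $(\tilde f(1)^2,\tilde f(2)^2)$. By Theorem 2, the resulting parameter represents the same process. So the coefficient of the second regime cannot be recovered even from an infinite trajectory.

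## 5. Conclusion

Allowing a dependent noise costs nothing in identifiability for generic strong models with unbounded noise. With bounded noise it can destroy identifiability on an open set of parameters, where only the autocovariances and the coefficients of one regime survive.

Theorem 2 is perturbative: we have not computed $\delta$, and we do not decide uniqueness for bounded noise outside $\mathcal U_K$. It would also be useful to know what is recovered if the noise is required to be a martingale difference.

## 6. Proofs

### 6.1. Proof of Theorem 1

**Genericity.** Conditions (G1) and (G2) fail only on a countable union of proper algebraic sets. The determinant in (G3) is rational in $\theta$, so it suffices to show that it is not identically zero.

Choose stable regimes whose companion matrices have altogether $Kp$ distinct nonzero eigenvalues $\vartheta_j$. Let $P$ tend to the identity through symmetric matrices. Then $\gamma_\theta(k)$ tends to the average of $K$ ordinary AR$(p)$ autocovariances. This average equals $\sum_jw_j\vartheta_j^k$ with all $w_j\ne0$, and its Hankel determinant is nonzero by the Vandermonde formula.

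**Reduction.** We claim that

**(H)** the pairs $(\tilde a(r),\tilde f(r))$ are not all equal, and if $p=1$ all $\tilde a(r)$ are nonzero.

If $\tilde K>K$, this follows from condition 2. Let $\tilde K\le K$. If the pairs were all equal, $\gamma_{\tilde\theta}$ would satisfy the Yule–Walker equations of order $p$, and the Hankel matrix would have rank at most $p$. If $p=1$ and some $\tilde a(r)=0$, the matrix $\operatorname{diag}(\tilde a)\tilde P'$ in (2.1) would have rank less than $K$, and so would the Hankel matrix. Both cases contradict (G3).

Let $\Xi$ be the cone of all limits of $x_n/\rho_n$, where $x_n$ lies in the support of $\underline X_0$ and $\rho_n\to\infty$.

**Lemma 1.** *The cone $\Xi$ is not contained in a finite union of proper subspaces of $\mathbb R^p$.*

*Proof.* Since $\eta$ is unbounded, so is $X$, and $\Xi\neq\{0\}$. If $x$ is in the support of $\underline X_0$ and $e$ in that of $\eta_0$, then $A(s)x+f(s)e\iota$ is in the support of $\underline X_0$. Hence $A(s)\Xi\subset\Xi$ for all $s$.

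Suppose that the lemma is false. Finite unions of subspaces satisfy the descending chain condition, so there is a smallest one, $W\ne\mathbb R^p$, containing $\Xi$. Minimality gives $A(s)W\subset W$, and equality follows because $A(s)$ is invertible. So $A(s)$ permutes the maximal subspaces of $W$.

Let $V$ be one of these. It is invariant under $A(1)^N$ and $A(2)^N$ for some $N\ge1$. By (G2) each of these powers has distinct eigenvalues, so $V$ is invariant under $A(1)$ and $A(2)$. The vector $\iota$ is cyclic for a companion matrix, so $\iota\notin V$. The range of $A(1)-A(2)$ is $\mathbb R\iota$, so the two matrices agree on $V$. They then share an eigenvalue, contrary to (G2). ∎

**Conditioning on a large state.** Realize the two representations on one probability space with the same $X$, for instance conditionally independently given $X$. Put $M_0=I$, $M_t=A(\Delta_t)\cdots A(\Delta_1)$, and define the row vectors
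$$\Lambda_t=\frac{a(\Delta_t)-\tilde a(\tilde\Delta_t)}{\tilde f(\tilde\Delta_t)}\,M_{t-1}. \tag{6.1}$$
Fix $m\geq 2$. The vectors $\Lambda_1,\dots,\Lambda_m$ have finitely many possible values. By Lemma 1 we can choose $\xi=\lim x_n/\rho_n\in\Xi$ such that $\lambda\mapsto\lambda\xi$ is injective on these values.

Let $\mathbb P_n$ be the probability conditioned on $\|\underline X_0-x_n\|<1$. In either representation this event depends only on the chain and the noise up to time $0$. Hence, under $\mathbb P_n$:

* $(\Delta_t)_{t\ge0}$ is a Markov chain with matrix $P$, independent of $(\eta_t)_{t\ge1}$, and the law of $(\eta_t)_{t\ge1}$ is unchanged;
* conditionally on the whole of $\tilde\eta$, the process $(\tilde\Delta_t)_{t\ge0}$ is a Markov chain with matrix $\tilde P$ and some initial law.

Along a subsequence, the law of $(\Delta_t,\tilde\Delta_t)_{0\le t\le m}$ under $\mathbb P_n$ converges to a law $\mathbb Q_m$.

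**Lemma 2.** *There are numbers $\varepsilon_t\to0$, not depending on $m$, such that $\mathbb Q_m(\Lambda_t\ne0)\le\varepsilon_t$ for $t\le m$.*

*Proof.* Comparing the two equations for $X_t$ gives
$$\tilde f(\tilde\Delta_t)\tilde\eta_t=\{a(\Delta_t)-\tilde a(\tilde\Delta_t)\}\underline X_{t-1}+f(\Delta_t)\eta_t. \tag{6.2}$$
Thus $\tilde\eta_t/\rho_n-\Lambda_t\xi\to0$ in $\mathbb P_n$-probability. By the choice of $\xi$, the vector $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ coincides with a function of $\tilde\eta$ with probability tending to one. The second property of $\mathbb P_n$ then yields, for every value $\lambda$ and every word $r_1\cdots r_m$,
$$\mathbb Q_m(\Lambda=\lambda,\ \tilde\Delta_1=r_1,\dots,\tilde\Delta_m=r_m)\ge(\min\tilde p_{ij})^m\,\mathbb Q_m(\Lambda=\lambda).$$

Fix $\lambda$ with $\mathbb Q_m(\Lambda=\lambda)>0$. Every word $r$ is then accompanied by a word $s$ such that
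$$a(s_t)=\tilde a(r_t)+\tilde f(r_t)\lambda_tM_{t-1}^{-1},\qquad M_t=A(s_t)M_{t-1}\qquad(t\le m).$$
By induction, $s_t$ and $M_t$ are determined by $r_1,\dots,r_t$. Let $\mathcal R_t$ be the set of values of $M_t$ as $r$ varies.

Let $E$ be the set of row vectors $v$ for which there is a map $\sigma_v:\tilde{\mathcal S}\to\mathcal S$ with
$$\tilde a(r)+\tilde f(r)v=a(\sigma_v(r))\quad\text{for all }r\in\tilde{\mathcal S}.$$
Since $\sigma_v(1)$ determines $v$, we have $|E|\le K$. Since $r_t$ is arbitrary,
$$\lambda_tM^{-1}\in E\quad\text{for all }M\in\mathcal R_{t-1}, \tag{6.3}$$
and $\mathcal R_t$ consists of the matrices $A(\sigma_v(r))M$ with $M\in\mathcal R_{t-1}$, $v=\lambda_tM^{-1}$ and $r\in\tilde{\mathcal S}$. Every value of $\Delta_1$ has positive probability, so the ranges of the maps $\sigma_v$, $v\in E$, cover $\mathcal S$.

*Case $p\ge2$.* We first show that every $\sigma_v$ is onto. This is clear if $|E|=1$. If $v\ne v'$ belong to $E$, then
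$$a(\sigma_v(r))-a(\sigma_{v'}(r))=\tilde f(r)(v-v')\ne0 .$$
By (G1), the pair $\{\sigma_v(r),\sigma_{v'}(r)\}$ does not depend on $r$. If one of the two maps were constant, so would be the other, then $\tilde f$, and then $\tilde a$. This contradicts (H). So both maps have this pair as their range. All the ranges therefore coincide, and they equal $\mathcal S$.

It follows that $\mathcal R_t$ is the set of all products of $t$ matrices $A(s)$. Suppose that $\lambda_t\ne0$. Put $V_0=\{\lambda_t\}$ and $V_j=\bigcup_sV_{j-1}A(s)^{-1}$. These sets do not contain $0$, their cardinalities are nondecreasing, and $|V_{t-1}|\le K$ by (6.3).

If $|V_j|=|V_{j-1}|$, then $V_jA(s)=V_{j-1}$ for every $s$. So $V_j$ is invariant under $T=A(1)A(2)^{-1}$. The range of $T-I$ is $\mathbb R\iota$, so $T\iota=(\det T)\iota$, and $|\det T|=|a_p(1)/a_p(2)|\ne1$. The finite set $V_j\iota$ is invariant under multiplication by $\det T$, so it is $\{0\}$. Thus every $v\in V_j$ has $v_1=0$, and $vA(s)=(v_2,\dots,v_p,0)\in V_{j-1}$.

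If this happened for $p$ consecutive values of $j$, we would get $v=0$. Hence $|V_{Kp}|>K$, which forces $t\le Kp$. We may take $\varepsilon_t=0$ for $t>Kp$.

*Case $p=1$.* Now
$$\mathcal R_j=\bigcup_r\{\tilde a(r)\mathcal R_{j-1}+\tilde f(r)\lambda_j\}\subset\mathbb R\setminus\{0\},$$
and $|\mathcal R_j|$ is nondecreasing by (H). Call $j$ *idle* if $|\mathcal R_j|=|\mathcal R_{j-1}|$. In that case each set in the union equals $\mathcal R_j$. We show that for some $N$, depending only on $E$, the word $s$ cannot read $1^N2^N$ on an interval of idle times.

Suppose first that the sets $\mathcal R_j$ are singletons on the interval. Then $v=\lambda_j/M_{j-1}$ makes $\tilde a(r)+\tilde f(r)v$ independent of $r$. By (H) at most one $v$ does so. Hence $s_j$ is constant on the interval.

Otherwise the diameters $D_j$ of the sets $\mathcal R_j$ are positive, and $D_j=|\tilde a(r)|D_{j-1}$ for all $r$. So $|\tilde a|$ is a constant $\alpha$. By (G1), $|a(i)|\neq\alpha$ for some $i\in\{1,2\}$. Whenever $s_j=i$ we have $\lambda_j\ne0$. Then (6.3) shows that $|M_{j-1}|/D_{j-1}$ belongs to a finite set determined by $E$. Along a run of the symbol $i$, this ratio is multiplied at each step by $|a(i)|/\alpha\ne1$. The length of the run is therefore bounded, which proves the claim.

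If $\lambda_t\ne0$, then $|\mathcal R_{t-1}|\le K$ by (6.3), so fewer than $K$ times $j<t$ are not idle. Thus $\Lambda_t\neq0$ implies that $\Delta_1\cdots\Delta_{t-1}$ has fewer than $K$ disjoint occurrences of $1^N2^N$. The probability of this event tends to $0$, uniformly in the initial law. ∎

**End of the proof.** By (6.1) and Lemma 2, the $\mathbb Q_m$-probability that $a(\Delta_t)=\tilde a(\tilde\Delta_t)$ for $t=m-1,m$ tends to one. Both chains approach equilibrium uniformly in their initial laws. So for the stationary chains, $(a(\Delta_0),a(\Delta_1))$ and $(\tilde a(\tilde\Delta_0),\tilde a(\tilde\Delta_1))$ have the same law. Under either condition 1 or condition 2, it follows that $\tilde K=K$ and, after relabelling, $\tilde a=a$ and $\tilde P=P$.

Now choose $n=n(m)$ such that $\mathbb P_n(\Delta_m\ne\tilde\Delta_m)\to0$ as $m\to\infty$. By (6.2), the law of $(\tilde\Delta_m,\tilde\eta_m)$ under $\mathbb P_n$ converges in total variation to the stationary law of
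$$\big(\Delta_0,\ f(\Delta_0)\eta_0/\tilde f(\Delta_0)\big).$$
On the other hand, the conditional law of $\tilde\Delta_m$ given $\tilde\eta$ tends to $\pi$ uniformly. The two components of the limit are therefore independent, so $f^2/\tilde f^2$ is constant. The constant is $1$, because $\gamma_{\tilde\theta}(0)=\gamma_\theta(0)$. ∎

### 6.2. Deconvolution by the hidden chain

In this section $\delta\le1/32$, and $C$ denotes constants that depend only on $h$ and $\kappa$.

For $\theta\in\mathcal U_K(\kappa,\delta)$, a path $s\in\mathcal S^{\mathbb Z}$ and a bounded sequence $e$, let $y=F_\theta(s,e)$ be the bounded solution of
$$y_t=c_0(s_t)e_t+\sum_{k\ge1}c_k(s_t)y_{t-k}.$$
By (B2), Picard iteration converges uniformly and the solution is unique. Moreover $F_\theta$ is continuous for the product topologies when $e$ stays bounded, and
$$y_t=\sum_{i\ge0}d_{t,i}(s)e_{t-i},\quad \sum_i|d_{t,i}(s)|\le1,\qquad y_t=e_t\ \text{ if }s_t=1,\qquad |y_t|\le\kappa\|e\|_\infty\ \text{ if }s_t\ne1. \tag{6.4}$$
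Let $L$ be the backshift operator. For a bounded noise, (1.1) is equivalent to
$$\phi(L)X=F_\theta(\Delta,f(1)\eta). \tag{6.5}$$
Let $\bar h(y)=bh(by)$, a density on $(-1,1)$.

**Proposition 1.** *Let $\delta$ be small enough, depending only on $h$ and $\kappa$. Let $\theta\in\mathcal U_K(\kappa,\delta)$ and $\tilde\theta\in\mathcal U_{\tilde K}(\kappa,\delta)$, and let $\eta$ be i.i.d. with density $h$. There is a stationary, exponentially $\psi$-mixing process $\zeta$, with values in $[-1,1]$ and independent of $\tilde\Delta$, such that $F_{\tilde\theta}(\tilde\Delta,\zeta)$ and $F_\theta(\Delta,\eta/b)$ have the same law.*

We solve the problem on $\{1,\dots,n\}$ with a signed measure, prove that this measure is positive, and let $n\to\infty$.

**Step 1: inversion in finite time.** A *letter* is a pair $x=(t,r)$ with $1\le t\le n$ and $2\le r\le\tilde K$. Let $B_x$ be the linear map of $\mathbb R^n$ that replaces $y_t$ by $\sum_{k=0}^{t-1}\tilde c_k(r)y_{t-k}$. It maps $[-1,1]^n$ into itself and puts the coordinate $t$ in $[-\kappa,\kappa]$. Also $|\det B_x|>1-\kappa$.

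For a word $w=x_1\cdots x_m$ with $x_i=(t_i,r_i)$, put $B_w=B_{x_1}\circ\cdots\circ B_{x_m}$. Write $B_{w*}$ for its action on measures. For $x=(t,r)$ and $x'=(t',r')$, put
$$\mu(x)=\frac{\tilde p_{1r}\tilde p_{r1}}{\tilde p_{11}^2},\qquad \chi(x,x')=\begin{cases}1,&t'\le t-2,\\[2pt] \dfrac{\tilde p_{r'r}\,\tilde p_{11}}{\tilde p_{r'1}\,\tilde p_{1r}},&t'=t-1,\\[6pt] 0,&t'\ge t.\end{cases}$$

Condition the chain on $\tilde\Delta_0=\tilde\Delta_{n+1}=1$. Encode a path by listing, in decreasing order of time, its visits to states other than $1$. The probability of the path is proportional to $\prod_i\mu(x_i)\prod_{i<m}\chi(x_i,x_{i+1})$. Given the path, and with zero initial values, the output of $F_{\tilde\theta}$ is $B_w$ applied to the input. Hence, up to a positive constant, the operator that sends the law of the input to the law of the output is
$$\mathcal M=\sum_w\prod_{i\le m}\mu(x_i)\prod_{i<m}\chi(x_i,x_{i+1})\,B_{w*}.$$
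Define $\omega(\emptyset)=1$ and
$$\omega(w)=(-1)^m\prod_{i\le m}\mu(x_i)\prod_{i<m}\{1-\chi(x_i,x_{i+1})\}.$$
This weight vanishes unless $t_{i+1}\ge t_i-1$ for all $i$. Such words are called *admissible*.

**Lemma 3.** *We have $\sum_{|w|=m}|\omega(w)|\le2^n(16\delta)^m$, and $\mathcal M\sum_w\omega(w)B_{w*}$ is the identity on finite signed measures.*

*Proof.* For an admissible word the sequence $t_i+i$ is nondecreasing. So there are at most $\binom{n+2m-2}{m}\le2^{n+2m}$ sequences of times. By (B3), for all $t$ and $x'$,
$$\sum_r\mu(t,r)\{1+\chi((t,r),x')\}\le\frac{2\delta}{(1-\delta)^2}\le4\delta .$$
Summing successively over $r_1,\dots,r_m$ gives the bound. The series therefore converges absolutely.

Fix a word of length $m\ge1$. Put $\chi_i=\chi(x_i,x_{i+1})$ and
$$u_k=(-1)^{m-k}\prod_{i<k}\chi_i\prod_{k\le i<m}(1-\chi_i).$$
In the product of the two series, take the first $k$ letters from $\mathcal M$ and the others from the second series. Apart from the common factor $\prod_i\mu(x_i)$, the contribution is $-u_1$ for $k=0$, $u_k-u_{k+1}$ for $0<k<m$, and $u_m$ for $k=m$. These contributions sum to zero. ∎

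**Step 2: a transfer operator.** For a bounded sequence $\xi=(\xi_0,\xi_1,\dots)$, read as a past with the most recent value first, put $|\xi|_\kappa=\sup_k\kappa^k|\xi_k|$. The set $\Omega=[-1,1]^{\mathbb N}$ has diameter $2$ for this norm. Write $y\xi=(y,\xi_0,\xi_1,\dots)$ and $S\xi=(\xi_1,\xi_2,\dots)$, and put
$$h_s(\xi)=\frac1{|c_0(s)|}\,\bar h\Big(\frac{\xi_0-\sum_{k\ge1}c_k(s)\xi_k}{c_0(s)}\Big).$$
Start the true model from $\Delta_0=1$ and zero initial values. Its output on $\{1,\dots,n\}$ has density
$$g_n(y)=\sum_{s_1,\dots,s_n}\prod_{t=1}^np_{s_{t-1}s_t}\,h_{s_t}(y_t,\dots,y_1,0,0,\dots),\qquad s_0=1.$$
By Lemma 3, the required input is proportional to
$$G_n(y)=\sum_w\frac{\omega(w)}{|\det B_w|}\,g_n(B_w^{-1}y),$$
which vanishes outside $[-1,1]^n$.

Given an admissible word, cut $\{1,\dots,n\}$ between $t$ and $t+1$ unless the word has two consecutive letters with times $t+1,t$, in this order. Once the word has passed a cut it cannot return. So it is the concatenation, in increasing order, of its restrictions to the resulting blocks. Its weight $\omega$ is the product of the weights of these restrictions.

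Let $\mathcal W_\ell$ be the set of admissible words on $\{1,\dots,\ell\}$ that have no cut. The empty word belongs to $\mathcal W_1$. Every other word of $\mathcal W_\ell$ visits all $\ell$ times, and so has length $m\ge\ell$. Conversely, every choice of blocks and of such words gives exactly one admissible word.

For $w\in\mathcal W_\ell$, let $T_w$ be the map $B_w^{-1}$ acting on pasts. Here $\xi_k$ is read as the value at time $\ell-k$, and the sum defining $B_x$ runs over all $k\ge0$.

Let $\mathcal B$ be the Banach space of functions $\Phi(\xi,j,s)$ on $\Omega\times\mathbb N\times\mathcal S$, with norm $\|\Phi\|=\max(\sup|\Phi|,\operatorname{Lip}\Phi)$. The Lipschitz constant is taken in $\xi$, uniformly in $(j,s)$. Define
$$\mathcal K_\ell\Phi(\xi,s_0)=\sum_{w\in\mathcal W_\ell}\ \sum_{s_1,\dots,s_\ell}\frac{\omega(w)}{|\det B_w|}\Big(\prod_{t=1}^\ell\frac{p_{s_{t-1}s_t}\,h_{s_t}(S^{\ell-t}T_w\xi)}{\bar h(\xi_{\ell-t})}\Big)\Phi(T_w\xi,0,s_\ell).$$
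The *main term* is the one with $\ell=1$, $w=\emptyset$ and $s_1=1$. It is understood as $p_{s_01}\Phi(\xi,0,1)$. Any other term is zero when its numerator is zero.

**Lemma 4.** *With $\varepsilon=C\delta$ and $\delta$ small enough, we have $\|\mathcal K_1\Phi-\Phi(\cdot,0,1)\|\le\varepsilon\|\Phi\|$, and $\|\mathcal K_\ell\Phi\|\le\varepsilon^\ell\|\Phi\|$ for $\ell\ge2$.*

*Proof.* Consider a term other than the main one, and suppose that its numerator is nonzero at $\xi\in\Omega$. By (B2) and induction on $t$, we have $T_w\xi\in\Omega$.

If $w\ne\emptyset$, then $\xi$ is obtained from $T_w\xi$ by maps $B_x$ that rewrite each of its first $\ell$ coordinates. Hence $|\xi_0|,\dots,|\xi_{\ell-1}|\le\kappa$. If $w=\emptyset$ and $s_1\ne1$, then $|\xi_0|\le\kappa$ directly from (B2).

Without changing the term, we may therefore replace each denominator $\bar h$ by $\max(\bar h,\min_{[-\kappa,\kappa]}\bar h)$. We may also project the argument of $\Phi$ coordinatewise onto $\Omega$, which is a $1$-Lipschitz operation.

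By (B2), each $B_x^{-1}$ is $C$-Lipschitz for $|\cdot|_\kappa$, and each $h_s$ is bounded by $C$ and $C$-Lipschitz. The shift $S$ is $\kappa^{-1}$-Lipschitz. So a term whose word has length $m$ has norm at most
$$C^{m+\ell}\,|\omega(w)|\,\|\Phi\|\prod_tp_{s_{t-1}s_t}.$$
By Lemma 3, the non-empty words contribute at most
$$\sum_{m\ge\ell}C^{m+\ell}2^\ell(16\delta)^m\|\Phi\|\le2(32C^2\delta)^\ell\|\Phi\|.$$
By (B3), the empty word contributes $\Phi(\cdot,0,1)$, up to an error of norm at most $C\delta\|\Phi\|$. ∎

For $y\in[-1,1]$, define two operators on $\mathcal B$:
$$\mathcal L_y\Phi(\xi,j,s)=\varepsilon\,\Phi(y\xi,j+1,s)+\varepsilon^{-j}\,\mathcal K_{j+1}\Phi(y\xi,s),\qquad \mathcal L^0_y\Phi(\xi,j,s)=\mathbf 1_{j=0}\,\Phi(y\xi,0,1).$$
The index $j$ counts the values read since the last cut. The first term of $\mathcal L_y$ continues the current block, and the second closes it. The powers of $\varepsilon$ cancel over each block. Lemma 4 gives
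$$\|\mathcal L_y-\mathcal L_y^0\|\le2\varepsilon. \tag{6.6}$$

For $u=(y_1,\dots,y_n)$, write $\mathcal L_u=\mathcal L_{y_1}\cdots\mathcal L_{y_n}$ and $\bar h(u)=\prod_t\bar h(y_t)$. Put $\Phi_0=\mathbf 1_{j=0}$ and $o=(\mathbf 0,0,1)$. The map $B_w^{-1}$ treats the blocks of $w$ in increasing order, and later blocks do not alter earlier coordinates. Expanding $G_n$ block by block therefore gives
$$G_n(u)=\bar h(u)\,(\mathcal L_u\Phi_0)(o),\qquad u\in(-1,1)^n. \tag{6.7}$$

**Step 3: positivity.** Put $m(\Phi)=\inf_\xi\Phi(\xi,0,1)$ and
$$\mathcal C=\{\Phi\in\mathcal B:\ m(\Phi)>0,\ \operatorname{Lip}\Phi\le m(\Phi),\ \sup|\Phi|\le4m(\Phi)\}.$$
This cone contains the ball of radius $1/2$ about $\Phi_0$.

Let $\Phi\in\mathcal C$ with $m(\Phi)=1$. Then $\|\Phi\|\le4$ and $1\le\Phi(\cdot,0,1)\le3$. The map $\xi\mapsto y\xi$ contracts distances by the factor $\kappa$, so (6.6) gives
$$m(\mathcal L_y\Phi)\ge1-8\varepsilon,\qquad \operatorname{Lip}\mathcal L_y\Phi\le\kappa+8\varepsilon,\qquad\sup|\mathcal L_y\Phi|\le3+8\varepsilon .$$
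Hence $\mathcal L_y\mathcal C\subset\mathcal C$ for all $y$ when $\varepsilon$ is small. By (6.7), $G_n>0$ on $(-1,1)^n$ for every $n$. After normalization, $G_n$ is a probability density, and the corresponding output has density $g_n$.

**Step 4: the stationary limit.** Let $\mathcal L=\int\mathcal L_y\bar h(y)\,dy$ and $\mathcal L^0=\int\mathcal L^0_y\bar h(y)\,dy$, the integrals being taken pointwise. Let $\nu_0(\Phi)$ be the integral of $\Phi(\cdot,0,1)$ against $\bar h^{\otimes\mathbb N}$. Then
$$\|(\mathcal L^0)^n\Phi-\nu_0(\Phi)\Phi_0\|\le2\kappa^n\|\Phi\|.$$
Put $\varrho=(1+\kappa)/2$. The resolvent of $\mathcal L^0$ is thus bounded, in terms of $\kappa$ alone, on the set where $|z|\ge\varrho$ and $|z-1|\ge(1-\kappa)/4$.

By (6.6) and the stability of an isolated simple eigenvalue (Kato, 1976, Chapter IV, §3), the following holds for small $\varepsilon$. There are a real number $\lambda_*>\varrho$, a function $\Phi_*\in\mathcal B$ and a bounded linear form $\nu$ such that
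$$\|\mathcal L^n\Phi-\lambda_*^n\nu(\Phi)\Phi_*\|\le C\varrho^n\|\Phi\|,\qquad\|\Phi_*-\Phi_0\|\le\tfrac14,\qquad\|\nu-\nu_0\|\le\tfrac18. \tag{6.8}$$
For $\Phi\in\mathcal C$ we then have $\nu(\Phi)\ge m(\Phi)/2\ge\|\Phi\|/8$. The ball of radius $1/4$ about $\Phi_*$ lies in $\mathcal C$, so $\nu\circ\mathcal L_u$ is positive on it. Hence, for every finite sequence $u$ and every $\Psi\in\mathcal B$,
$$\|\mathcal L_u\Phi_*\|\le8\,\nu(\mathcal L_u\Phi_*),\qquad|\nu(\mathcal L_u\Psi)|\le4\|\Psi\|\,\nu(\mathcal L_u\Phi_*). \tag{6.9}$$

Translate the finite construction to $\{-N,\dots,N\}$ and let $N\to\infty$. By (6.7) and (6.8), the density of the input on any fixed interval converges uniformly to
$$g(u)=\bar h(u)\,\lambda_*^{-|u|}\,\nu(\mathcal L_u\Phi_*),$$
where $|u|$ is the length of the interval. The limit does not depend on the position of the interval. These densities therefore define a stationary process $\zeta$.

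In the same way, two intervals separated by $n$ sites have joint density
$$\bar h(u)\bar h(v)\,\lambda_*^{-|u|-n-|v|}\,\nu(\mathcal L_u\mathcal L^n\mathcal L_v\Phi_*).$$
By (6.8) and (6.9), this differs from $g(u)g(v)$ by at most $32C(\varrho/\lambda_*)^ng(u)g(v)$. Thus $\zeta$ is exponentially $\psi$-mixing.

Finally, in both finite models, set the input equal to $0$ and the regime equal to $1$ outside $\{-N,\dots,N\}$. The two outputs have the same law for every $N$. The two chains converge in law to their stationary versions, and each is independent of its input. Proposition 1 follows from the continuity of $F_\theta$ and $F_{\tilde\theta}$. ∎

### 6.3. Proof of Theorem 2

Let $\zeta$ be any bounded stationary process independent of $\tilde\Delta$, and put $R(k)=\mathbb E\zeta_0\zeta_k$. By (6.4), the corresponding moments of $F_{\tilde\theta}(\tilde\Delta,\zeta)$ are
$$(\mathcal TR)(k)=\sum_{i,j\ge0}\mathbb E\{\tilde d_{0,i}(\tilde\Delta)\,\tilde d_{k,j}(\tilde\Delta)\}\,R(k+i-j).$$
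The event $\tilde\Delta_0=\tilde\Delta_k=1$ has probability at least $1-2\delta$. So (6.4) gives, in the operator norm of $\ell^\infty(\mathbb Z)$,
$$\|\mathcal T-I\|\le4\delta<1. \tag{6.10}$$

**Sufficiency.** Assume (4.1), so that $\tilde\phi=\phi$. Take $\zeta$ from Proposition 1 and put $\tilde\eta=bf(1)\zeta/\tilde f(1)$. By (6.5), the process
$$\phi(L)^{-1}F_{\tilde\theta}(\tilde\Delta,\tilde f(1)\tilde\eta)$$
is the stationary solution with parameter $\tilde\theta$ and noise $\tilde\eta$, and it has the law of $X$.

It remains to check that $\tilde\eta$ is a white noise. Since $\gamma_{\tilde\theta}=\gamma_\theta$, replacing $\tilde\eta$ by a bounded white noise of variance one would leave the second moments of this solution unchanged. The operator $\mathcal T$ is injective by (6.10). Hence $\mathbb E\tilde\eta_0\tilde\eta_k=\mathbf 1_{k=0}$. Mixing gives ergodicity, and also $(\mathbb E\tilde\eta_0)^2=\lim_k\mathbb E\tilde\eta_0\tilde\eta_k=0$.

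**Necessity.** Let $\tilde\theta\in\mathcal U_{\tilde K}$ be a weak representation of $X$. Clearly $\gamma_{\tilde\theta}=\gamma_\theta$. The noise $\tilde\eta$ is bounded, because $X$ is. Write $u=\tilde\phi/\phi=1+\sum_{k\ge1}u_kz^k$ and $\upsilon=\sum_{k\ge1}|u_k|$.

We first show that $\upsilon$ is small. The polynomials satisfying (B1) lie in a compact set of stable polynomials. By (6.5) and (6.10), applied to each representation, the autocorrelations of $X$ are within $O(\delta)$ of those of the ordinary autoregression with polynomial $\phi$, and also of the one with polynomial $\tilde\phi$. The map from a stable polynomial to its first $p$ autocorrelations is continuous and injective. By compactness, $\upsilon\to0$ uniformly as $\delta\to0$. We choose $\delta$ so small that
$$1-\upsilon>\kappa(1+\upsilon).$$

The process $Y=\phi(L)X/(bf(1))=F_\theta(\Delta,\eta/b)$ has support $[-1,1]^{\mathbb Z}$. We also have $u(L)Y=F_{\tilde\theta}(\tilde\Delta,\zeta)$, with $\zeta=\tilde f(1)\tilde\eta/(bf(1))$. Let $Z$ be the support of $\zeta$. By independence, compactness and continuity,
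$$F_{\tilde\theta}(\tilde{\mathcal S}^{\mathbb Z}\times Z)=u(L)[-1,1]^{\mathbb Z}. \tag{6.11}$$
Taking the constant path $1$ shows that $\|e\|_\infty\le1+\upsilon$ for all $e\in Z$.

Let $y\in\{-1,1\}^{\mathbb Z}$. Every coordinate of $u(L)y$ has modulus at least $1-\upsilon>\kappa(1+\upsilon)$. By (6.4), only the constant path $1$ can produce this output. Hence $e=u(L)y$ belongs to $Z$.

Keep this input, and change the regime to $2$ at time $0$ only. The output changes only at time $0$, by an amount $d$ that depends only on $(y_t)_{t\le0}$. We have $d\neq0$, because the new value has modulus at most $\kappa(1+\upsilon)$.

Write $1/u=\sum_{t\ge0}v_tz^t$. By (6.11), $|y_t+dv_t|\le1$ for all $t\ge1$. The signs $y_t$, $t\ge1$, can be chosen freely without changing $d$. Hence $v_t=0$ for all $t\ge1$. Thus $u=1$, that is, $\tilde a(1)=a(1)$. ∎

### 6.4. Proof of Corollary 1

**(a)** We use the usual Cayley–Hamilton argument (Francq and Zakoïan, 2001; Zhang and Stine, 2001). By (2.1), the stacked matrices $\Gamma_k(s)$ equal $Q^k$ times their value at $k=0$, where $Q=(p_{rs}A(s))_{s,r}$ has order $Kp$. The $(p,1)$ entry of $\sum_s\Gamma_k(s)$ is $\gamma_\theta(k-p+1)$.

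So for $n\ge Kp-p+1$, the number $\gamma_\theta(n)$ is a linear combination of $\gamma_\theta(n-1),\dots,\gamma_\theta(n-Kp)$. The coefficients are given by the characteristic polynomial of $Q$. Since $K\ge2$, all these lags have modulus less than $n$. Hence $\gamma_\theta$ is determined by the $Kp$ coefficients of that polynomial and by $\gamma_\theta(0),\dots,\gamma_\theta(Kp-p)$.

Adding the $p$ entries of $a(1)$, we obtain a smooth map $\mathcal U_K\to\mathbb R^{2Kp+1}$ on whose level sets (4.1) holds. Its rank is locally constant on a dense open set. There, the level sets are submanifolds of dimension at least
$$K^2+Kp-(2Kp+1)=K(K-p)-1.$$
Theorem 2 concludes.

**(b)** Split regime $K$ into two copies, chosen by an independent fair coin at each visit. The split parameter belongs to the open set $\mathcal U_{K+1}$. For a small row vector $v\neq0$, give the two copies the coefficients $a(K)\pm v$ and a common volatility $\tilde f(K)$ defined by
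$$\pi_K\tilde f(K)^2=\pi_Kf(K)^2-\sum_rp_{rK}\,v\Gamma_0(r)v'.$$

Add the equations (2.1) of the two copies. The terms linear in $v$ cancel. The second recursion is the same as for $\theta$. In the first, $f(K)$ is replaced by $\tilde f(K)$, and the equation for $s=K$ gains the term $\iota\iota'\sum_rp_{rK}\,v\tilde\Gamma_0(r)v'$.

For small $v$ this linear system has a unique solution. By the choice of $\tilde f(K)$, that solution is $\Gamma_0$. Hence (4.1) holds.

**(c)** Let $\tilde\Delta$ be i.i.d. with probabilities $(1-\delta/2,\delta/4,\delta/4)$. Take the coefficients $a(1)$, $a(1)+v$, $a(1)-v$ and the volatilities $\sigma,\sigma/2,\sigma/2$. For small $v\ne0$ this parameter belongs to $\mathcal U_3$.

Summing (2.1) over $s$ shows that $\gamma_{\tilde\theta}$ satisfies the Yule–Walker equations with coefficients $a(1)$. It is therefore proportional to $\gamma_\theta$, and a suitable choice of $\sigma$ gives (4.1). ∎

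## References

Balsells-Rodas, C., Matsui, T., Mediano, P. A. M., Wang, Y. and Li, Y. (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Process. Appl.*, 119:1055–1080.

Boubacar Maïnassara, Y., Bra, A. and Rabehasaina, L. (2026a). Estimating weak Markov-switching AR(1) models. *Electron. J. Stat.*, 20:2254–2313.

Boubacar Maïnassara, Y., Bra, A. and Rabehasaina, L. (2026b). Asymptotic properties for weak Markov-switching AR(p) models. arXiv:2611.18362.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. in Appl. Probab.*, 18:211–220.

Carlitz, L., Scoville, R. and Vaughan, T. (1976). Enumeration of pairs of sequences by rises, falls and levels. *Manuscripta Math.*, 19:211–243.

Cavicchioli, M. (2014). Autocovariance and linear transformations of Markov switching VARMA processes. *Cent. Eur. J. Econ. Model. Econom.*, 6:275–289.

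Douc, R., Moulines, É. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, 32:2254–2304.

Francq, C. and Roussignol, M. (1998). Ergodicity of autoregressive processes with Markov-switching and consistency of the maximum-likelihood estimator. *Statistics*, 32:151–173.

Francq, C. and Zakoïan, J.-M. (1998). Estimating linear representations of nonlinear processes. *J. Statist. Plann. Inference*, 68:145–165.

Francq, C. and Zakoïan, J.-M. (2001). Stationarity of multivariate Markov-switching ARMA models. *J. Econometrics*, 102:339–364.

Fröberg, R. (1975). Determination of a class of Poincaré series. *Math. Scand.*, 37:29–39.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.*, 21. arXiv:1902.01070.

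Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50:303–323.

Gessel, I. M. (2022). An application of the Goulden–Jackson cluster theorem. *Algebr. Comb.*, 5:1279–1286.

Hulsman, R., Balsells-Rodas, C. and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer, Berlin.

Krishnamurthy, V. and Rydén, T. (1998). Consistent estimation of linear and non-linear autoregressive models with Markov regime. *J. Time Ser. Anal.*, 19:291–307.

Liverani, C. (1995). Decay of correlations. *Ann. of Math.*, 142:239–301.

Zhang, J. and Stine, R. A. (2001). Autocovariance structure of Markov regime switching models and model selection. *J. Time Ser. Anal.*, 22:107–124.
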